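# Non-identical protocols and the role of local bounds in scale-free state synchronization of multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state synchronization of identical linear agents with $m$ inputs and $p$ outputs, in continuous and discrete time, on fixed weighted directed graphs with a spanning tree. The protocols are finite-dimensional, linear, time-invariant and non-collaborative, but they may differ from agent to agent.

Suppose the weights are unrestricted, or subject only to local upper bounds. We prove that if individually designed protocols synchronize all such networks of one known size $N\ge 39\min(m,p)^3+2$, then one common protocol synchronizes such networks of every size. Both properties are equivalent to explicit conditions on the agent's poles and zeros.

Suppose instead that the agents have distinct labels, local upper bounds, and local lower bounds on their nonzero weights. For stabilizable and detectable agents that are neither asymptotically stable nor exponentially unstable, the best worst-case convergence rate of a scale-free design is then $e^{-\Theta(N)}$. Here the labels are at most $N$, and the two bounds are fixed and sufficiently far apart.

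## 1 Introduction

In a multi-agent system (MAS), each agent acts on the differences between its own output and those of its neighbors. The aim is to bring all states onto a common trajectory. A protocol that does this on one network can fail on a larger one, as Tegling, Bamieh and Sandberg [3] showed for chains of integrators. A protocol is *scale-free* if it is designed from the agent model alone and works on every directed graph with a spanning tree. It is *non-collaborative* if the agents exchange no protocol variables.

Stoorvogel, Saberi and Liu [1], building on [2], asked which agents admit a linear protocol with both properties. Their answer depends on whether each agent knows an upper bound on its weighted in-degree. Consider stabilizable and detectable agents that are not asymptotically stable. With such local bounds, neutral stability is sufficient, and it is necessary for single-input or single-output agents. Without local bounds, the discrete-time problem is unsolvable, and in continuous time single-input or single-output agents must also be weakly minimum phase and of relative degree one. For multi-input/multi-output (MIMO) agents, the remaining necessary conditions in [1] exclude only exponentially unstable poles.

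These necessity proofs use that all agents run the same protocol, so that the closed loop splits along the Laplacian eigenvalues. They also use networks of all sizes. Non-identical controllers are known to improve vehicle formations [4, 5], so one may ask whether the restrictions disappear when each agent has its own protocol. For linear time-invariant non-collaborative protocols we obtain the following answers.

- With no bounds, or with local upper bounds only, non-identical protocols and knowledge of the number of agents do not enlarge the class of solvable agents, provided there are at least $39\min(m,p)^3+2$ agents. For single-input or single-output agents the exact threshold is three.
- In both settings the class is described by necessary and sufficient conditions, also for MIMO agents (Theorems 1 and 2). The design without bounds uses a feedthrough term.
- With distinct labels and two-sided local bounds, the class consists of all stabilizable and detectable agents that are not exponentially unstable. Unless the agents are asymptotically stable, the optimal worst-case rate is $e^{-\Theta(N)}$, for labels at most $N$ and fixed bounds with a sufficiently large ratio (Theorems 3 and 4).

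The main step is Lemma 3, which replaces the modal decomposition. It combines Harnack's inequality with bases of maximal volume, a device familiar from Auerbach's lemma. The designs also borrow ideas. Factoring the closed loop into first-order loops is the principle of serial consensus [6]. Low-gain protocols that use known spectral bounds appear in [7], and stabilization by successively smaller gains goes back to Fisher and Fuller [8].

### Notation and background

Let $\Omega=\{\operatorname{Re}s>0\}$ in continuous time and $\Omega=\{|s|>1\}$ in discrete time. Its boundary and closure in $\mathbb C$ are $\partial\Omega$ and $\bar\Omega$. The spectral radius is $\rho(\cdot)$. The symbol $\lesssim$ hides a constant factor.

Agent $i$ *listens to* agent $j\ne i$ if the edge weight $a_{ij}$ is positive. Put $d_{\rm in}(i)=\sum_ja_{ij}$. The Laplacian is $L=\operatorname{diag}(d_{\rm in}(i))-[a_{ij}]$. The set of weighted directed graphs on $N$ nodes with a directed spanning tree is $\mathbb G^N$. A *leader* is a root that listens to nobody.

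The *order* of a rational function at a point is positive at zeros and negative at poles. Let $G(s)=C(sI-A)^{-1}B$. Its local Smith–McMillan indices $\nu_1(s)\le\nu_2(s)\le\cdots$ are defined by letting $\nu_1+\dots+\nu_j$ be the least order at $s$ of a $j\times j$ minor of $G$. We put $\nu_j=+\infty$ beyond the normal rank. Let $\mu(s)$ be the algebraic multiplicity of $s$ as an eigenvalue of $A$.

We use the following standard facts [9]. If $(A,B,C)$ is stabilizable and detectable and $s\in\bar\Omega$, then the negative indices sum to $-\mu(s)$, and
$$\operatorname{rank}\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix}=n+\#\{i:\nu_i(s)\le0\}.\tag{1}$$
Also, any minor of a transfer matrix, multiplied by the characteristic polynomial of a realization, is a polynomial.

## 2 Multi-agent systems, protocols and local bounds

The agents and their measurements are
$$x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad \zeta_i=\sum_ja_{ij}(y_i-y_j),$$
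with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. Here $x^+$ is the derivative or the forward shift. Put $d=\min(m,p)$. A *protocol* for agent $i$ is a real system of any finite order,
$$x_{c,i}^+=A_{c,i}x_{c,i}+B_{c,i}\zeta_i,\qquad u_i=F_{c,i}x_{c,i}+D_{c,i}\zeta_i .$$
A network *synchronizes* if $x_i-x_j\to0$ for all $i,j$ and all initial conditions. Its *rate* is the supremum of those $\sigma$ for which all these differences are $O(e^{-\sigma t})$.

**Problem 1 (scale-free synchronization [1]).** Find one protocol, common to all agents, that synchronizes every graph in $\mathbb G^N$ for every $N$. *Without local bounds*, it is driven by $\zeta_i$. *With local bounds*, it is driven by $\zeta_i/(1+q_i)$ and must work for all $q_i>d_{\rm in}(i)$.

**Problem 2 (known size, non-identical protocols).** Given $N$, find one protocol for each of the $N$ agents. *Without local bounds*, these must synchronize every graph in $\mathbb G^N$. *With local bounds*, they must synchronize every graph in $\mathbb G^N$ with all $d_{\rm in}(i)<1$.

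Other prescribed bounds reduce to $1$ by rescaling the protocols. A solution of Problem 1 gives a solution of Problem 2 for every $N$.

**Problem 3 (scale-free synchronization with two-sided local bounds).** Agent $i$ has a positive integer label $\ell_i$ and numbers $r_i,q_i>0$. The labels are distinct, $d_{\rm in}(i)<q_i$, and each nonzero $a_{ij}$ is at least $r_i$. Find a rule assigning a protocol to each triple $(\ell_i,r_i,q_i)$ so that every such network with a spanning tree synchronizes.

**Definition 1.** We consider three conditions on the agent.

- **(C1)** $(A,B,C)$ is stabilizable and detectable, and $A$ has no eigenvalue in $\Omega$.
- **(C2)** (C1) holds, and $\nu_{\mu(s)}(s)\le0$ at every eigenvalue $s\in\partial\Omega$. Equivalently, the rank in (1) is at least $n+\mu(s)$.
- **(C3)** Time is continuous, (C1) holds, and with $k=\max_{s\in\partial\Omega}\mu(s)$,
$$\operatorname{rank}CB\ge k,\qquad \operatorname{rank}G(s)\ge k\ \ (s\in\Omega),\qquad \sum_{i=1}^k|\nu_i(s)|\le k\ \ (s\in\partial\Omega).$$

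For $d=1$, (C2) means stabilizable, detectable and neutrally stable. Unless $A$ is Hurwitz, (C3) adds weak minimum phase and relative degree one.

In the necessity proofs we assume that $(BF_{c,j},A_{c,j})$ is observable. Removing the unobservable part does not change the agents' trajectories. Let $K_j$ be the transfer matrix of protocol $j$, and put
$$\chi_j(s)=\det(sI-A)\det(sI-A_{c,j}),\qquad H_j=\begin{cases}-GK_j,&p\le m,\\-K_jG,&p>m.\end{cases}$$
Thus $H_j$ is a strictly proper $d\times d$ matrix.

**Lemma 1.** *Suppose the graph has a leader, and delete its row and column from $L$ to obtain $L_g$. With the leader at rest, the other agents and their protocols have characteristic polynomial*
$$\Delta(s)=\prod_j\chi_j(s)\cdot\det\big(I+\operatorname{diag}(H_j(s))(L_g\otimes I_d)\big).\tag{2}$$
*For every root $s$ there is a complex solution in which some $x_i-x_j$ is a nonzero vector times $e^{st}$, or times $s^t$ in discrete time.*

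*Proof.* Formula (2) is the return difference identity. In an eigenvector whose agent components all vanish, every $\zeta_j$ vanishes, and observability forces the protocol components to vanish too. Hence some agent component is nonzero, while the leader's state is zero. ∎

## 3 Results without local bounds and with local upper bounds

### 3.1 Necessary conditions

**Theorem 1.** *Let $N_0=3$ if $d=1$, and $N_0=39d^3+2$ otherwise. Let $N\ge N_0$.*

***Part 1:** Problem 2 with local bounds is solvable only if (C2) holds.*

***Part 2:** Problem 2 without local bounds is solvable in continuous time only if (C3) holds, and in discrete time only if $A$ is Schur stable.*

**Remark 1.** The value $N_0=3$ cannot be lowered. Two double integrators with $C=I$ violate (C2). Yet $u_i=-(1\ \ 1)\zeta_i$ gives the stable error polynomial $s^2+\lambda s+\lambda$, where $\lambda=a_{12}+a_{21}>0$.

**Remark 2.** Exact knowledge of the in-degrees does not help either. Suppose $2N$ protocols synchronize all graphs in $\mathbb G^{2N}$ whose in-degrees all equal $1$. Group the agents in pairs $j,j'$. Given a graph in $\mathbb G^N$ with in-degrees below $1$, let $j$ listen to $j'$ with weight $1$. Let $j'$ listen to $j$ with weight $1-d_{\rm in}(j)$, and to each $i$ with weight $a_{ji}$.

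With $e_j=x_{j'}-x_j$, the two measurements are $-Ce_j$ and $Ce_j+\sum_ia_{ji}(y_j-y_i)$. So $e_j$ and the two protocol states form a graph-independent protocol for agent $j$. These protocols solve Problem 2 with local bounds.

For the rest of this subsection, fix a solution of Problem 2. Call a gain $a$ *admissible* if $0<a<1$ (with bounds) or $a>0$ (without bounds). Lemma 1 applied to star graphs gives, for every agent $j$,
$$\chi_j(s)\det(I+aH_j(s))\ne0\qquad(s\in\bar\Omega,\ a\text{ admissible}).\tag{3}$$
Uncontrollable and unobservable eigenvalues of $A$ are roots of this polynomial. So the agent is stabilizable and detectable.

In discrete time without bounds, the argument of [1, Theorem 5] now applies. The coefficients in (3) are bounded polynomials in $a>0$, so they are constant and $A$ is Schur stable. From now on, "without bounds" refers to continuous time.

Near a point $s_0$, use the local coordinate $t=s-s_0$ in continuous time, $t=1/s$ if $s_0=\infty$, and $s=s_0e^t$ in discrete time. A *boundary point* is a point of $\partial\Omega$ or, in continuous time, $\infty$. Near such a point, $\Omega$ is given by $\operatorname{Re}t>0$.

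By Puiseux's theorem, the eigenvalues of $H_j$ that are not identically zero have the form
$$h(t)=c\,t^{\alpha}\big(1+O(|t|^{1/d})\big),\qquad c\ne0,\quad\alpha\in\mathbb Q.\tag{4}$$
We call them *branches*, with *exponent* $\alpha$. Their number $k_j$ is the degree of $\det(I+\lambda H_j)$ in $\lambda$, so it does not depend on $s_0$.

**Lemma 2.** *At a point of $\Omega$, no exponent is negative, and without bounds none is positive. At a boundary point, $\alpha<-1$ implies $\alpha=-2$ and $c>0$. Without bounds, $\alpha>1$ implies $\alpha=2$ and $c>0$.*

*Proof.* Let $\alpha=u/v\ne0$ in lowest terms. The real solutions $\varphi$ of $\arg c+\alpha\varphi\equiv\pi\pmod{2\pi}$ give $|u|$ equally spaced directions modulo $2\pi$. By the intermediate value theorem, an analytic continuation of $h$ is real and negative at points $t\to0$ approaching along each such direction. At these points $\det(I+aH_j)=0$ for $a=-1/h(t)$. This gain is admissible if $\alpha<0$ or if there are no bounds.

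By (3), none of these directions points into $\Omega$. This is impossible if $s_0\in\Omega$. At a boundary point, $|\alpha|>1$ gives $|u|\ge2$, which forces $|u|=2$ with directions $\pm\pi/2$. Hence $v=1$ and $c>0$. ∎

Call an agent *resonant* at a boundary point if it has a branch there with exponent $-2$ or, without bounds, with exponent $2$.

**Lemma 3.** *Fix a boundary point. At most $13d^3$ of the agents $2,\dots,N$ have a branch with exponent $-2$ there. Without bounds, the same holds for the exponent $2$. If $d=1$, at most two of all $N$ agents are resonant there.*

*Proof.* Suppose more than $13d^3$ of the agents $2,\dots,N$ have a branch $h_j$ with the exponent $\alpha=\pm2$ in question. Its coefficient $c_j$ is positive. Only these agents are used below. Agent 1 is the leader, and any agent not otherwise placed listens to it with weight $1/2$. Hidden constants are independent of the small parameter $\tau>0$.

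*Step 1: every agent has a large peak.* Let $s_\tau\in\Omega$ have local coordinate $t=\tau\exp\big(\mathrm i(\pi/2-\tau^{1/d})\big)$. Put
$$a_j=\tau^{-\alpha}/c_j,\qquad T_j=a_jH_j(I+a_jH_j)^{-1}.$$
The gains $a_j$ are admissible for small $\tau$. So $T_j$ is a transfer matrix of a stable loop and is holomorphic on $\Omega$. By (4), $a_jh_j(t)=-1+O(\tau^{1/d})$, and therefore
$$\rho(T_j(s_\tau))\gtrsim\tau^{-1/d}.\tag{5}$$

*Step 2: products over distinct agents have limited peaks.* Take distinct agents $j_1,\dots,j_M$ with $M\ge2$, and put $\Pi=T_{j_1}\cdots T_{j_M}$. For $i<M$, let $j_i$ listen to $j_{i+1}$ with weight $a_{j_i}$. Let $j_M$ listen to $j_1$ with weight $\theta a_{j_M}$ and to the leader with weight $(1-\theta)a_{j_M}$, where $0<\theta<1$.

Then (2) is a product of polynomials (3) and $\det(I-\theta\Pi)$. Hence $\Pi(s)$ has no eigenvalue in $(1,\infty)$ for $s\in\Omega$. Using the principal cube root, define
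$$f(s)=\operatorname{Re}\operatorname{tr}\,(2I-\Pi(s))^{1/3}.$$
This function is harmonic on $\Omega$. The eigenvalues of the cube root have arguments in $(-\pi/3,\pi/3)$, so $f\ge\frac12\rho(2I-\Pi)^{1/3}>0$.

In continuous time, take $s_*=c_*\tau^{-2}$ with $c_*$ a large constant. Strict properness gives $\|T_j(s_*)\|\le1$, so $f(s_*)\lesssim1$. Also $|s_\tau|\lesssim\tau^{-1}$ and $\operatorname{Re}s_\tau\gtrsim\tau^2$. Harnack's inequality gives
$$f(s_\tau)\le\frac{|s_\tau+s_*|^2}{s_*\operatorname{Re}s_\tau}f(s_*)\lesssim\tau^{-4}.$$
In discrete time, $\Pi(\infty)=0$, and Harnack's inequality gives $f(s_\tau)\le\frac{|s_\tau|+1}{|s_\tau|-1}f(\infty)\lesssim\tau^{-2}$. In both cases
$$\rho(\Pi(s_\tau))\lesssim\tau^{-12},\tag{6}$$
with an exponent that does not depend on $M$.

*Step 3: powers of one agent are controlled by such products.* Evaluate all $T_j$ at $s_\tau$, and regard them as vectors in $\mathbb C^{d^2}$. Among them, choose a basis $\mathcal B_1$ of their span with maximal volume. By Cramer's rule, each $T_j$ is a combination of $\mathcal B_1$ with coefficients of modulus at most $1$. Remove the agents in $\mathcal B_1$ and repeat, obtaining disjoint sets $\mathcal B_1,\dots,\mathcal B_{13d}$.

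At most $13d^3$ agents are removed, so some matrix $T=T_j$ remains. For $12d<M\le13d$, expand the $i$-th factor of $T^M$ in $\mathcal B_i$. This writes $T^M$ as a combination of at most $d^{2M}$ products over distinct agents, with coefficients of modulus at most $1$. By (6),
$$|\operatorname{tr}T^M|\lesssim\tau^{-12}.$$

By the Vandermonde determinant, $d$ consecutive power sums of $d$ complex numbers vanish only if all the numbers vanish. Compactness and scaling therefore give, for $\rho(T)\ge1$,
$$\max_{12d<M\le13d}|\operatorname{tr}T^M|\gtrsim\rho(T)^{12d+1}.$$
With (5) we obtain $\tau^{-12-1/d}\lesssim\tau^{-12}$, which is false for small $\tau$.

*The case $d=1$.* Suppose three agents are resonant, and number them modulo $3$. Take $s\in\Omega$ with $\arg t=11\pi/24$ and $|t|$ small. Each $-1/H_j(s)$ then has argument close to $\pm\pi/12$. With $\omega=e^{2\pi\mathrm i/3}$, we can write
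$$-1/H_j(s)=a_j(1-\omega)+b_j(1-\bar\omega),\qquad a_j,b_j>0,$$
and these weights are small when the exponent is $-2$.

Let $j$ listen to $j+1$ and $j-1$ with weights $a_j$ and $b_j$, and attach any other agents as followers. On these three agents, the vector $(\omega^j)_j$ is annihilated by $I+\operatorname{diag}(H_j(s))L$. Use it as the output amplitudes if $p=1$, and as the input amplitudes otherwise. This gives a growing solution with unequal agent states, a contradiction. ∎

*Proof of Theorem 1.* Fix an agent $j$ and a point $s_0\in\bar\Omega$. Write $\mu=\mu(s_0)$, and let $\kappa$ be the multiplicity of $s_0$ in $A_{c,j}$. Let $l$ be the number of negative exponents, and write $\det(I+\lambda H_j)=\sum_ie_i\lambda^i$.

For generic $a$, the order of $\det(I+aH_j)$ is the sum of the negative exponents. By (3), this sum is $-(\mu+\kappa)$. The product of these $l$ branches is the strictly dominant term of $e_l$. Minors of $K_j$ have order at least $-\kappa$, so the Cauchy–Binet formula bounds the order of each $e_i$. Thus
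$$\operatorname{ord}e_l=-(\mu+\kappa),\qquad \operatorname{ord}e_i\ge\nu_1+\dots+\nu_i-\kappa.\tag{7}$$
For $s_0\in\Omega$, Lemma 2 gives $l=0$, so $\mu=\kappa=0$. This proves (C1).

*Part 1.* Let $s_0\in\partial\Omega$ be an eigenvalue of $A$. By Lemmas 2 and 3, some agent has all exponents at least $-1$ at $s_0$. For this agent, $l\ge\mu+\kappa$. By (7), $\nu_1+\dots+\nu_l\le-\mu$. The negative indices sum to $-\mu$, so $\nu_l\le0$, and hence $\nu_\mu\le0$.

*Part 2.* Let $s_0$ be a boundary point. We claim that some agent $j$ is not resonant at $s_0$ and has $k_j\ge k$.

If $d\ge2$, discard from $2,\dots,N$ the agents resonant at $s_0$. Also discard those with exponent $-2$ at one fixed point where $\mu=k$. At most $39d^3$ agents are discarded. A remaining agent has at least $k$ negative exponents at the second point, so $k_j\ge k$. If $d=1$, Part 1 gives $k\le1$, so (7) gives $k_j\ge k$ for every agent, and Lemma 3 applies. This proves the claim.

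All exponents of this agent at $s_0$ lie in $[-1,1]$. For finite $s_0$, put $z_i=\sum_{r\le i}\max(\nu_r,0)$. Since $e_{k_j}$ is the product of all branches, (7) gives
$$-\mu+z_{k_j}-\kappa\le\operatorname{ord}e_{k_j}\le-(\mu+\kappa)+(k_j-l).$$
As $l\ge\mu$, we get $\mu+z_{k_j}\le k_j$. If $\nu_k\le0$, then $\mu+z_k=\mu\le k$. Otherwise $z_{k_j}\ge z_k+k_j-k$, and again $\mu+z_k\le k$. At most $\mu\le k$ indices are negative, so $\mu+z_k=\sum_{i\le k}|\nu_i|$.

For $s_0=\infty$, the order of $e_{k_j}$ is at most $k_j$. Since $K_j$ is proper and $G=CB/s+O(s^{-2})$, Cauchy–Binet gives $\operatorname{rank}CB\ge k_j\ge k$.

Finally, at a point $s\in\Omega$ all exponents are zero, and neither $G$ nor $K_j$ has a pole. Hence $e_{k_j}(s)\ne0$ and $\operatorname{rank}G(s)\ge k_j\ge k$. ∎

### 3.2 Sufficient conditions

**Theorem 2.** *Under (C2), Problem 1 with local bounds has a stable, strictly proper solution. Under (C3), Problem 1 without local bounds has a stable, proper solution.*

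**Remark 3.** For asymptotically stable agents, $u_i=0$ works. Theorems 1 and 2 therefore show that, for $N\ge N_0$, Problems 1 and 2 are solvable for exactly the same agents. This holds with and without local bounds, in both time domains.

**Remark 4.** The problem statements of [1] omit the feedthrough term, although the examples there use it. Without bounds it cannot be omitted unless $A$ is Hurwitz. Indeed, for a strictly proper protocol every branch has exponent at least $2$ at infinity, which contradicts Lemmas 2 and 3.

*Proof.* Let $k=\max_{\partial\Omega}\mu$, which we may assume positive. A common protocol $K$ synchronizes a graph in $\mathbb G^N$ if $\chi\det(I-\lambda GK)$ has no root in $\bar\Omega$ for each nonzero eigenvalue $\lambda$ of the Laplacian [10, Chapter 3]. These eigenvalues satisfy $\operatorname{Re}(1/\lambda)>0$. After row $i$ is divided by $1+q_i$, Gershgorin's theorem gives $|1-\lambda|<1$, that is, $\operatorname{Re}(1/\lambda)>1/2$.

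Let $\mathcal S$ be the principal ideal domain of proper real rational functions with no poles in $\bar\Omega$. By the Smith–McMillan form over $\mathcal S$ [11], there are $U,V$ invertible over $\mathcal S$ such that $UGV$ is diagonal. Its $i$-th entry $g_i$ has order $\nu_i(s)$ at each $s\in\bar\Omega$. It has relative degree one if $i\le\operatorname{rank}CB$.

Given scalar functions $h_1,\dots,h_k$ with elementary symmetric functions $e_j$, put
$$c_j=\frac{e_j}{g_1\cdots g_j}.$$
Let $K_0$ be the $m\times p$ matrix with first row $(c_1,\dots,c_k,0,\dots,0)$, with $-1$ in the positions $(i+1,i)$ for $i<k$, and with zeros elsewhere. For $K=-VK_0U$, expansion along the first row gives
$$\det(I-\lambda GK)=1+\sum_{j=1}^k\lambda^jg_1\cdots g_jc_j=\prod_{i=1}^k(1+\lambda h_i).\tag{8}$$

Let $\mathcal P_i=\{s\in\partial\Omega:\mu(s)\ge i\}$. It suffices to find real rational $h_i$ with three properties:

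1. The poles of $h_i$ in $\bar\Omega$ are simple and are exactly the points of $\mathcal P_i$.
2. On $\bar\Omega\setminus\mathcal P_i$, we have $\operatorname{Re}h_i\ge-1/2$ (with bounds) or $\operatorname{Re}h_i\ge0$ (without bounds).
3. Every $c_j$ belongs to $\mathcal S$.

Indeed, a minimal realization of $K$ is then stable. No factor in (8) vanishes on $\bar\Omega$, and the poles of (8) there cancel exactly the roots of $\det(sI-A)$.

Put $R_i=\sum_{s_0\in\mathcal P_i}(s-s_0)^{-1}$ in continuous time, and $R_i=\sum_{s_0\in\mathcal P_i}(s+s_0)/(s-s_0)$ in discrete time. Then $\operatorname{Re}R_i\ge0$ on $\bar\Omega\setminus\mathcal P_i$.

*With bounds.* Let $Z$ consist of $\infty$ and the zeros and poles of $g_1,\dots,g_k$ in $\bar\Omega$. By Hermite interpolation, choose $w_i\in\mathcal S$ equal to $1$ on $\mathcal P_i$ and vanishing to a sufficiently high order on $Z\setminus\mathcal P_i$. Put
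$$h_i=\varepsilon w_iR_i=\varepsilon R_i+\varepsilon(w_i-1)R_i.$$
The function $(w_i-1)R_i$ is bounded on $\bar\Omega$, so properties 1 and 2 hold for small $\varepsilon>0$.

Property 3 needs checking only at $s\in Z$, where we set $\mu(\infty)=0$. If $j>\mu(s)$, every term of $e_j$ has a factor vanishing to high order. Suppose $j\le\mu(s)$. By (C2), the first $\mu(s)$ indices have average $-1$. They are nondecreasing, so $\nu_1+\dots+\nu_j\le-j\le\operatorname{ord}e_j$.

To obtain a strictly proper protocol, apply this construction to $G/(s+\frac12)$ and divide the resulting $K$ by $s+\frac12$.

*Without bounds.* Put $z(s)=\sum_{i\le k}\max(\nu_i(s),0)$ and $Z_i=\{s\in\partial\Omega:i>k-z(s)\}$. By (C3), the finite sets $Z_i$ and $\mathcal P_i$ are disjoint.

Foster's theorem [12] provides a lossless positive real function with any symmetric, alternating pattern of simple poles and zeros on the extended imaginary axis. After inserting extra points, we obtain such a function $X_i$ that vanishes on $\mathcal P_i$ and has poles on $Z_i\cup\{\infty\}$. Put
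$$h_i=\big(X_i+(1+R_i)^{-1}\big)^{-1}.$$
This function is positive real and vanishes on $Z_i\cup\{\infty\}$. Since $\operatorname{Re}(1+R_i)^{-1}>0$ on $\bar\Omega\setminus\mathcal P_i$, it has properties 1 and 2.

Each $c_j$ is finite on $\Omega$ and at $\infty$, by the rank conditions in (C3). At $s\in\partial\Omega$, the order of $e_j$ is at least the sum of the first $j$ terms of
$$(\underbrace{-1,\dots,-1}_{\mu},0,\dots,0,\underbrace{1,\dots,1}_{z}).$$
This sum agrees with $\nu_1+\dots+\nu_j$ at $j=0,\mu,k-z,k$, and it is affine in between. The sum $\nu_1+\dots+\nu_j$ is convex in $j$, so it is not larger. Hence $c_j\in\mathcal S$. ∎

## 4 Results with two-sided local bounds

The networks in Lemma 3 have arbitrarily small weights. Problem 3 warns each agent of this through $r_i$. For a solution of Problem 3, let $\sigma_N(q)$ be the infimum of the rates of all networks with labels at most $N$, $r_i=1$ and $q_i=q$.

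### 4.1 Necessary conditions

**Theorem 3.** *Problem 3 is solvable only if (C1) holds. Let $n_d=\binom{d^2+d}{d}$ and $q\ge2n_d+5$. If $A$ has an eigenvalue in $\partial\Omega$, then for every solution there is $c>0$ such that $\sigma_N(q)\le e^{-cN}$ for all large $N$.*

*Proof.* Stabilizability and detectability follow as after (3). Let $s_0\in\bar\Omega$ be an eigenvalue of $A$. We find a network with labels at most $N$ whose polynomial (2) has a root exponentially close to $s_0$. By Lemma 1, this proves both remaining claims. Hidden constants are independent of $N$.

*Step 1: test networks.* Label 1 is the leader, and label 2 is a *hub*. Labels $3,\dots,l+2$ are *helpers*, where $l\le n_d$ is chosen below. The last $N'=N-n_d-2$ labels form a *chain*.

Each chain agent listens with weight $1$ to the hub and with weight $1$ to its predecessor. The first predecessor is the leader. Helper $j$ listens to the hub with weight $b_j$. The hub listens to helper $j$ with weight $a_j$, to the end of the chain with weight $w$, and to the leader with weight $v$.

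We allow $\gamma=(w,a,b)\in Q=[1,2]^{2l+1}$ and $v\in\{0\}\cup[1,2]$. All these networks have a spanning tree and respect the bounds. The polynomial $\Delta(s;\gamma,v)$ has degree at most $D=d(l+1)$ in $(\gamma,v)$.

Put $\delta=2^{-N'}$. Consider the vector equal to $1$ on the hub and helpers, and to $1-2^{-i}$ on the $i$-th chain agent. For the formal value $v=-\delta w$, it lies in $\ker L_g$. Its Kronecker product with an eigenvector of $A$, with zero protocol states, is a closed-loop eigenvector. Hence
$$\Delta(s_0;\gamma,-\delta w)=0.\tag{9}$$

*Step 2: choice of $l$.* For a $d\times d$ matrix $X$ of indeterminates, put
$$\Psi_l=\chi_2\prod_j\big[\chi_j\det(I+b_jH_j)\big]\det\Big(I+H_2\Big[wX+vI+\sum_ja_j(I+b_jH_j)^{-1}\Big]\Big),$$
where $j$ runs over the helpers. By the Schur complement formula, $\Psi_l$ is a polynomial in the weights. The same formula shows that $\Delta$ is obtained from $\Psi_l$ by substituting a rational matrix for $X$ and multiplying by a rational function. Both depend only on the chain.

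The coefficients of $\Psi_l$ with respect to the weights are polynomials of degree at most $d$ in $X$ over $\mathbb C(s)$. Such polynomials form a space of dimension $n_d$. Let $\mathcal U_l$ be the span of these coefficients, and $\mathcal V_l$ the span of the coefficients of $\Psi_l|_{v=0}$.

In $\Psi_{l+1}|_{v=0}$, set $b_j=0$ for the last helper $j$. The result is $\chi_j\Psi_l|_{v=a_j}$. Hence $\mathcal V_l\subseteq\mathcal U_l\subseteq\mathcal V_{l+1}$, and so $\mathcal U_l=\mathcal V_l$ for some $l\le n_d$.

Fix this $l$, which does not depend on $N$. Each coefficient of $\Delta$ is then a combination of the coefficients of $\Delta|_{v=0}$, with fixed rational multipliers. So there are $\varrho_0>0$ and $\beta\ge1$ such that, for $0<|s-s_0|<\varrho_0$,
$$\max_{Q\times[1,2]}|\Delta(s;\cdot,\cdot)|\lesssim|s-s_0|^{-\beta}\max_Q|\Delta(s;\cdot,0)|.\tag{10}$$

*Step 3: a root-free disc is small.* Suppose no test network has a root in the disc $|s-s_0|<\varrho$, where $\varrho\le\varrho_0$. Let $(\gamma_*,v_*)$ maximize $|\Delta(s_0;\cdot,\cdot)|$ on $Q\times[1,2]$. Put
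$$f(s;\gamma,v)=\Delta(s;\gamma,v)/\Delta(s;\gamma_*,v_*).$$

For $(\gamma,v)\in Q\times[1,2]$, define $\log f$ by continuation along the segment from $(\gamma_*,v_*)$. It is holomorphic in $s$. Along the segment, $\Delta$ is a product of at most $D$ nonvanishing linear factors, so $|\operatorname{Im}\log f|\le\pi D$. The Borel–Carathéodory inequality gives $|f|\lesssim1$ for $|s-s_0|\le\varrho/2$.

The coefficients of the polynomial $f(s;\cdot,\cdot)$ are therefore bounded on this smaller disc. In particular, $|f(s;\gamma,0)|\le c_1$ there for $\gamma\in Q$. By (9), we also have $|f(s_0;\gamma,0)|\lesssim\delta$.

Apply Harnack's inequality to the nonnegative harmonic function $\log(c_1/|f(s;\gamma,0)|)$. It gives $|f(s;\gamma,0)|\lesssim\delta^{1/3}$ for $|s-s_0|=\varrho/4$. Since $f(s;\gamma_*,v_*)=1$, inequality (10) yields $\varrho^\beta\lesssim2^{-N'/3}$. ∎

### 4.2 Sufficient conditions

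**Theorem 4.** *Assume (C1), and put $\beta_i=\max\{1,\log_2((1+q_i)/r_i)\}$. Then Problem 3 is solvable by stable, strictly proper protocols of order $n$, and every network has rate at least*
$$2^{-b^2\max_i\ell_i\beta_i^2},$$
*where $b$ depends only on the agent model. In particular, for each fixed $q$ there is $c'$ such that $\sigma_N(q)\ge e^{-c'N}$.*

**Remark 5.** For agents that violate (C2), Theorem 1 shows that the lower bounds $r_i$ cannot be dropped.

**Lemma 4.** *Assume (C1). There is an integer $\kappa\ge1$ such that, for all small $\eta>0$, some real matrix $F=F(\eta)$ with $\|F\|\le\eta$ has the following property. If $s\in\bar\Omega$ and $sz=Az+Bw+f$, then, with $\varepsilon=\eta^\kappa$,*
$$\tfrac{\varepsilon}{2}|z|^2\le|Fz|^2+2\operatorname{Re}(Fz)^*w+\eta|w|^2+\tfrac3\varepsilon|f|^2.\tag{11}$$

*Proof.* Let $P$ be the unique positive definite solution of
$$A^TP+PA-PBB^TP+\varepsilon I=0$$
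in continuous time, or of
$$P=A^TPA-A^TPB(I+B^TPB)^{-1}B^TPA+\varepsilon I$$
in discrete time. Under (C1), $P\to0$ as $\varepsilon\to0$ [13]. The norm $\|P\|$ is semialgebraic in $\varepsilon$, so it is bounded by a positive power of $\varepsilon$ near zero, by Łojasiewicz's inequality [14]. Choose $\kappa$ so that $\|P\|\le\eta^2$ for small $\eta$.

Put $F=B^TP$ in continuous time and $F=B^TPA$ in discrete time. Expand $2\operatorname{Re}(s)\,z^*Pz\ge0$, respectively $(|s|^2-1)z^*Pz\ge0$, using the Riccati equation. For small $\eta$, both give
$$\varepsilon|z|^2\le|Fz|^2+2\operatorname{Re}(Fz)^*w+2|z||f|+\eta|w|^2+|f|^2.$$
Young's inequality yields (11). ∎

*Proof of Theorem 4.* Choose $J$ so that $A+JC$ has no eigenvalue in $\bar\Omega$. Let $b\ge31\kappa+25$ be a large integer. Let $R_i$ be the least of $b,b^2,\dots$ that is at least $\ell_i\beta_i^2$, and put $M_i=2^{R_i}$. Agent $i$ uses the observer of [1, Theorem 4] with its own gain:
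$$\psi_i^+=(A+JC)\psi_i-\frac{J\zeta_i}{1+q_i},\qquad u_i=-M_i^6F(M_i^{-31})\psi_i.\tag{12}$$

Divide each weight $a_{ij}$ by $1+q_i$, keeping the notation $a_{ij}$ and $L$. The in-degrees are now below $1$, and the nonzero weights in row $i$ are at least $2^{-\beta_i}$. We suppress Kronecker products. Hidden constants depend only on $A,B,C,J$.

Call a set $S$ of agents *grounded* if each of its members is reachable from outside $S$. Let $S$ be grounded, or the set of all roots. In either case its proper subsets are grounded. Let $L_S$ be the principal submatrix of $L$ on $S$.

Suppose $R_i\le R$ on $S$, where $R\in\{b,b^2,\dots\}$, and put $M=2^R$. Since the labels are distinct,
$$|S|\le R,\qquad\sum_{i\in S}\beta_i\le\sum_{\ell\le R}\sqrt{R/\ell}\le2R.\tag{13}$$

*Step 1: a graph inequality.* We claim that there is $\Theta=\operatorname{diag}(\pi_i)$ with $M^{-3}\le\pi_i\le1$ such that
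$$\operatorname{Re}y^*\Theta L_Sy\ge M^{-6}|y|^2.\tag{14}$$
This holds for all $y\in\mathbb C^S$ in the grounded case. In the root case it holds whenever $0$ is in the convex hull of the entries of $y$.

In the grounded case, merge all outside agents into a node $0$ with $y_0=0$, and let it listen to each member of $S$ with weight $1/|S|$. In either case we now have a strongly connected graph. Let $\pi$ be the positive left null vector of its Laplacian, scaled to have maximum $1$.

The in-degrees are at most $1$, so $\pi_j\ge\pi_ia_{ij}$. Following a simple path and using (13) gives $\pi_j\ge R^{-1}2^{-2R}\ge M^{-3}$. Hence $\pi_ia_{ij}\ge M^{-5}$ on every edge. Cauchy–Schwarz along a path gives
$$\operatorname{Re}y^*\Theta L_Sy=\tfrac12\sum_{i,j}\pi_ia_{ij}|y_i-y_j|^2\ge\frac{M^{-5}}{2R}\max_{i,j}|y_i-y_j|^2\ge\frac{M^{-5}}{2R^2}|y|^2.$$
This proves (14). In particular, $\|L_S^{-1}\|\le M^6$ for grounded $S$. Also $\|L_S\|\le M$.

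*Step 2: a resolvent bound.* Let $\mathcal A_S$ be the system matrix of
$$\xi^+=A\xi+BL_Su,\qquad\psi^+=(A+JC)\psi-JC\xi,$$
with $u$ as in (12), restricted to the invariant subspace where $\xi\in\operatorname{im}L_S\otimes\mathbb C^n$. We prove by induction on $R$ that
$$|(\xi,\psi)|\le2^{bR}\,|(sI-\mathcal A_S)(\xi,\psi)|\qquad(s\in\bar\Omega).\tag{15}$$

Write $(sI-\mathcal A_S)(\xi,\psi)=(f,g)$ and $\phi=|(f,g)|$. Let $T=\{i\in S:R_i=R\}$, which we may assume nonempty, and let $S'=S\setminus T$. Terms involving $S'$ are absent when it is empty, as in the base case $R=b$.

The variables on $S'$ satisfy the equations for $\mathcal A_{S'}$ with the extra forcing $BL_{S'T}u_T$. The induction hypothesis, whose constant is $2^{b(R/b)}=M$, gives
$$|(\xi_{S'},\psi_{S'})|\lesssim M^2(|u_T|+\phi).\tag{16}$$

Put $E=L_{TS'}L_{S'}^{-1}$ and $\Lambda=L_T-EL_{S'T}$, so that $\|E\|\le M^7$ and $\|\Lambda\|\le M^9$. Define
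$$z=\xi_T-E\xi_{S'},\qquad e=\psi_T-z,\qquad\tilde f=f_T-Ef_{S'}.$$
Then $z\in\operatorname{im}\Lambda\otimes\mathbb C^n$, and
$$sz=Az+B\Lambda u_T+\tilde f,\qquad se=(A+JC)e-JCE\xi_{S'}-B\Lambda u_T+g_T-\tilde f.$$
Hence
$$|e|\lesssim M^9(|u_T|+\phi).\tag{17}$$

Let $\eta=M^{-31}$, $F=F(\eta)$ and $y=Fz$. Then $u_T=-M^6y+v$, where $v=-M^6Fe$ satisfies $|v|\lesssim M^{-16}(|u_T|+\phi)$. For large $b$, it follows that
$$|u_T|\lesssim M^6|y|+\phi,\qquad|v|\lesssim M^{-10}(|y|+\phi).\tag{18}$$

Apply (14), coordinate by coordinate, to the extension $(-L_{S'}^{-1}L_{S'T}y,\ y)$. This gives $\operatorname{Re}y^*\Theta_T\Lambda y\ge M^{-6}|y|^2$. In the root case, the convex hull condition holds because $\pi_T^T\Lambda=0$ and $y\in\operatorname{im}\Lambda\otimes\mathbb C^m$.

Now apply (11) to each $z_i$ with $w=(\Lambda u_T)_i$, multiply by $\pi_i$, and sum over $T$. With (18),
$$\tfrac\varepsilon2M^{-3}|z|^2\le-|y|^2+O(M^{-1})(|y|+\phi)^2+O(M^{14}/\varepsilon)\phi^2.$$
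For large $b$, this gives $|y|+|z|\lesssim M^9\phi/\varepsilon$. Substituting into (18), (16) and (17) yields $|(\xi,\psi)|\lesssim M^{24+31\kappa}\phi$. The hidden constant is at most $2^b\le M$ for large $b$, so (15) follows.

*Step 3: the whole network.* Put $\xi=Lx$ and $R=\max_iR_i$. The dynamics of $(\xi,\psi)$ are block triangular. The diagonal blocks are the matrices $\mathcal A_S$ for the set of roots and for its grounded complement. By (15), all their eigenvalues have distance at least $2^{-bR}$ from $\bar\Omega$.

Since $\ker L$ consists of the constant vectors, each $x_i-x_j$ is a linear function of $\xi$. So the rate is at least $2^{-bR}$. Finally, $R\le b\max_i\ell_i\beta_i^2$. ∎

## 5 Examples

Consider minimal continuous-time realizations of
$$G_1=\operatorname{diag}\Big(\frac{s+1}{s^2},\frac1{s+1}\Big),\quad G_2=\operatorname{diag}\Big(\frac1{s^2},\frac1{s+1}\Big),\quad G_3=\operatorname{diag}\Big(\frac1{s^2},\frac s{(s+1)^2}\Big).$$
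All three satisfy (C1), and none is neutrally stable. The theorems of [1] therefore decide none of them.

**No bounds needed.** $G_1$ has indices $(-2,0)$ at the origin and satisfies (C3). Taking $h_1=h_2=1/s$ in (8) gives
$$K=-\begin{pmatrix}2s/(s+1)&1\\-1&0\end{pmatrix},\qquad\det(I-\lambda G_1K)=(1+\lambda/s)^2.$$

**Upper bounds needed.** $G_2$ satisfies (C2), but $\operatorname{rank}CB=1<2$, so (C3) fails. Problem 1 is solvable with local bounds and unsolvable without them.

**Upper bounds not enough.** $G_3$ has indices $(-2,1)$ at the origin and violates (C2). However the protocols of $314$ such agents are chosen, some graph with a spanning tree and in-degrees below $1$ fails to synchronize. With labels and two-sided bounds, protocol (12) works for every network size.

## 6 Conclusion

We have obtained exact solvability conditions for linear time-invariant non-collaborative protocols that may differ between agents. Without bounds, or with local upper bounds only, every obstruction already appears at a network size that depends only on $\min(m,p)$, and individual design cannot remove it. Labels and local lower bounds extend the class to all stabilizable and detectable agents that are not exponentially unstable. For those that are not asymptotically stable, the optimal worst-case rate under fixed, sufficiently separated bounds is exponentially small in the largest label.

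Two questions remain open: the least possible $N_0$ when $\min(m,p)\ge2$, and the best constant in the exponent of the rate.
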